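# On the limiting error distributions of the one-dimensional randomly-shifted lattice rule, and the rates at which they can occur

Claude

*Autonomous unpublished manuscript*

**Abstract:** We integrate a fixed function over the unit interval using $n$ equally spaced points with a common random shift, and let $n\to\infty$ through all integers. For smooth integrands whose periodic extension is not smooth, L'Ecuyer, Munger and Tuffin showed that the normalized error converges to $B_m(U)$, a Bernoulli polynomial evaluated at a uniform point. We show that every probability distribution is the limit of the suitably normalized error for some continuous integrand. We then show that, when the error is normalized by its standard deviation, the limit restricts how fast this standard deviation can decrease. Most distributions, in the sense of Baire, allow no polynomial rate. The best exponent for the law of $B_m(U)$ is exactly $\max(m,2)$, and only the arcsine law allows every exponent. This completes the list of limits for infinitely differentiable integrands. Finally, we construct an integrand, Hölder continuous with exponent $1/2$, that obeys a central limit theorem with standard deviation $o(n^{-1/2})$. The exponent $1/2$ is best possible if the normal limit must be independent of the shift, or must hold jointly for nested rules. For the plain central limit theorem we prove only that the best exponent lies in $[1/2,1]$.

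**AMS 2000 subject classifications:** Primary 60F05; secondary 62E20, 65D30, 42A61.

**Keywords and phrases:** Quasi-Monte Carlo, lattice rule, Riemann sum, limit theorem, lower bound, confidence interval.

## 1. Introduction

In one dimension, the randomly-shifted lattice rule of Cranley and Patterson (1976) estimates $\mu=\int_0^1f(u)\,du$ with error
$$g_n(U)=\frac1n\sum_{i=0}^{n-1}f\big((U+i/n)\bmod 1\big)-\mu,\tag{1}$$
where $U$ is uniform over $(0,1)$. Confidence intervals are usually computed from a few independent shifts with $n$ large. Their coverage therefore depends on the distribution of $g_n(U)$ as $n\to\infty$; see Owen (2025) for a survey.

L'Ecuyer, Munger and Tuffin (2010, Proposition 3) found this distribution for integrands with $m+1$ integrable derivatives. If $m-1$ is the first order at which the derivatives at $0$ and $1$ differ, then $n^mg_n(U)$ converges in distribution to a multiple of $B_m(U)$. In higher dimensions, they observed that the error can have almost any distribution if $f$ may depend on $n$. They asked whether this remains possible for a fixed $f$ with integrable second-order derivatives (their Section 6.2).

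We study how far their one-dimensional theorem can be extended. Which limits can a fixed integrand have, and at which convergence rates? In one dimension there is no generating vector to choose. Moreover, $g_n$ determines $g_{2n},g_{3n},\dots$, so different values of $n$ cannot be treated separately.

Our first result is that every distribution is the limit, along the full sequence of integers, for some continuous $f$. In particular, there is a continuous $f$ for which the coverage of the usual confidence interval, with a fixed number of shifts, tends to zero. If a very sparse set of integers $n$ is ignored, $f$ can be taken to be entire.

Our second group of results consists of lower bounds on the standard deviation $\sigma_n$ of (1). For a distribution $F$ with mean 0 and variance 1, we ask for the best exponent $\alpha$ such that $g_n(U)/\sigma_n$ converges to $F$ while $\sigma_n=O(n^{-\alpha})$. We determine it for several families. For the law of $B_m(U)$ it is $\max(m,2)$. Thus the exponents of L'Ecuyer, Munger and Tuffin cannot be improved for $m\ge2$, whatever the integrand, whereas their exponent for the uniform law can be doubled. We also answer the one-dimensional version of their question in the negative. With an integrable second derivative, every limit is within Wasserstein distance $0.279$ of the arcsine law, and the law of $B_2(U)$ is extremal.

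Our third result is a central limit theorem (CLT) for a fixed integrand that is Hölder continuous with exponent $1/2$. It holds in two strengthened forms, and for each of them the exponent $1/2$ is optimal. We do not know whether the plain CLT can hold at a rate $n^{-\alpha}$ with $1/2<\alpha\le1$. We show that it cannot for $\alpha>1$.

Earlier CLTs in this area use more randomization (Loh, 2003) or a growing number of replicates (Nakayama and Tuffin, 2024). Others rely on Diophantine structure that is absent from (1) (Levin, 2013; Conze and Le Borgne, 2018). The almost everywhere convergence of (1) has been studied extensively (Rudin, 1964; Ruch and Weber, 2006), and so has the relation between its size and the smoothness of $f$ (Rahman and Schmeisser, 1990). Functions whose Riemann sums are rescaled copies of themselves are classical (Milnor, 1983), and they supply our extremal examples. The closest analogue of our first result that we know is due to Thouvenot and Weiss (2012), who obtained arbitrary limit laws for partial sums of ergodic stationary processes.

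Section 2 fixes the notation. Section 3 constructs integrands with prescribed limits. Section 4 contains the lower bounds and the examples that match them. Section 5 treats the normal law, using a lemma proved in Appendix A.

## 2. The one-dimensional rule

### 2.1. Integration error

All integrands are real, square integrable, and extended with period 1. We write $e(u)=\exp(2\pi iu)$, use $\Rightarrow$ for convergence in distribution, and let $P(n)$ be the largest prime factor of $n$, with $P(1)=1$. Define
$$R_nf(x)=\frac1n\sum_{i=0}^{n-1}f(x+i/n),$$
so that $g_n=R_nf-\mu$. The operator $R_n$ is a contraction in $L^2$. It keeps exactly the frequencies that are divisible by $n$.

Since $g_n$ has period $1/n$, it has the same distribution as
$$G_n(u)=g_n(u/n)=\sum_{k\ne0}\hat f(nk)\,e(ku).\tag{2}$$
The subseries of (2) with $d\mid k$ equals $g_{dn}(u/n)$. We also have
$$\sigma_n^2=2\sum_{k\ge1}|\hat f(nk)|^2 .$$
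Hence, for $\alpha>1/2$, the conditions $\sigma_n=O(n^{-\alpha})$ and $\hat f(n)=O(n^{-\alpha})$ are equivalent. If $f$ is Hölder continuous on $[0,1]$ with exponent $\beta\le1$, then $\sigma_n=O(n^{-\beta})$.

### 2.2. Limits and exponents

Let $\mathcal P$ be the set of distributions with mean 0 and variance 1. It is complete for the Wasserstein distance $W_2$, which is the smallest $L^2$ distance between two random variables with the given laws. The *arcsine law* $\mathcal A\in\mathcal P$ is the law of $\sqrt2\cos(2\pi U)$.

We say that $f$ *has limit* $F\in\mathcal P$ if $\sigma_n>0$ for all large $n$ and $G_n(U)/\sigma_n\Rightarrow F$ as $n\to\infty$ through all integers. The *exponent* of $F$ is
$$\alpha(F)=\sup\{\alpha\ge0:\text{ some } f \text{ has limit } F \text{ and } \sigma_n=O(n^{-\alpha})\}.$$

We say that $f$ *obeys the CLT* if its limit is standard normal. The CLT is *mixing*, in the sense of Rényi (1958), if $(U,G_n(U)/\sigma_n)$ converges in distribution to a pair of independent variables. It is *joint* if, for each $K$, the vector $(g_n(U),g_{2n}(U),\dots,g_{Kn}(U))/\sigma_n$ converges in distribution to a normal vector.

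## 3. Integrands with a prescribed limit

### 3.1. Continuous integrands

**Theorem 1.** *Let $F$ be any probability distribution on $\mathbb R$. There are a continuous periodic $f$ and constants $b_n>0$ such that $g_n(U)/b_n\Rightarrow F$ as $n\to\infty$. If $F\in\mathcal P$, we can choose $f$ so that it has limit $F$.*

The construction resembles that of Toeplitz sequences (Jacobs and Keane, 1969). Stage $j$ assigns values, distributed roughly as $F$, on a small periodic part of the set that is still unassigned. A given rule averages out the early stages and leaves the late stages unchanged. Only one stage lies in between, and it is too small to matter.

*Proof.* **Building blocks.** There are continuous functions $\varphi_j$ on $[0,1]$ such that
$$\varphi_j(0)=\varphi_j(1)=0,\qquad \int\varphi_j=0,\qquad\varphi_j(U)\Rightarrow F,\tag{3}$$
and such that $\|\varphi_j\|_2\to1$ if $F\in\mathcal P$. To obtain them, approximate the quantile function of $F$ in measure, and cancel the mean with a bump whose support shrinks. If $F\in\mathcal P$, approximate in $L^2$ and use a multiple of a fixed bump. By starting with zeros and repeating terms, we may assume that the indices are $j\ge10$ and that $|\varphi_j|\le\sqrt{\log j}$.

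Put $\epsilon_j=1/(4j)$ and $a_j=1/\log j$. Let $p_j$ be the periodic function equal to $a_j\varphi_j(y/\epsilon_j)$ on $[0,\epsilon_j]$ and to 0 on $[\epsilon_j,1]$. Let $v_j$ be continuous and periodic, with values in $[0,1]$. We require $v_j=0$ on $[0,\epsilon_j]$, and $v_j=1$ at distance at least $2^{-j}$ from this interval, modulo 1. For integers $Q_j$ to be chosen, set
$$f_j(x)=\sum_{l\ge j}p_l(Q_lx)\prod_{j\le i<l}v_i(Q_ix),\qquad f=f_{10}.$$
At each $x$ at most one term is nonzero, because $p_l(y)\ne0$ implies $v_l(y)=0$. Since $|p_l|\le(\log l)^{-1/2}$, the series converges uniformly. Thus $f_j$ is continuous and $|f_j|\le1$. We have
$$f=A_j+V_jf_j,\qquad V_j(x)=\prod_{10\le i<j}v_i(Q_ix),$$
where $A_j$ and $V_j$ are continuous and depend only on the $Q_i$ with $i<j$.

Start with $Q_{10}=1$ and $N_{10}=0$. Given $Q_{10},\dots,Q_j$, choose $N_{j+1}>N_j$ so that, for all $n>N_{j+1}$, the functions $R_nA_{j+1}$ and $R_nV_{j+1}$ are uniformly within $2^{-j-1}$ of their integrals. Then let $Q_{j+1}$ be a multiple of $Q_j\,N_{j+1}!$. Take it so large that $Q_j/Q_{j+1}\le2^{-j}$ and that $p_j$ varies by at most $2^{-j}$ over any distance $Q_j/Q_{j+1}$.

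**The distribution of $f_j$.** Let $Y_l=Q_lU\bmod1$. The integers $\lfloor Y_lQ_{l+1}/Q_l\rfloor$ are the digits of $U$ in a mixed radix, so they are independent and uniform. Using auxiliary randomness, spread each digit uniformly over its cell. This gives independent uniform variables $Y_l'$ with $|Y_l'-Y_l|\le Q_l/Q_{l+1}$. It follows that
$$\beta_j:=\int V_j\ \ge\prod_{10\le i<j}(1-\epsilon_i-2^{2-i})\ \ge\ c\,j^{-1/4}\tag{4}$$
for some $c>0$.

Let $J=\min\{l\ge j:Y'_l\le\epsilon_l\}$. With probability $1-O(2^{-j})$, no $Y_l'$ with $l\ge j$ is within $2^{1-l}$ of $0$ or $\epsilon_l$, modulo 1. On this event $f_j(U)=p_J(Y_J)$. Therefore
$$\big\|f_j(U)-a_J\,\varphi_J(Y'_J/\epsilon_J)\big\|_2=O(2^{-j/2}).$$
Given $J$, the variable $Y'_J/\epsilon_J$ is uniform over $(0,1)$. Moreover $\mathbb P[J\ge l]\le(j/l)^{1/4}$, so $a_J/a_j\to1$ in probability, and $a_J/a_j\le1$. By (3),
$$f_j(U)/a_j\Rightarrow F,\qquad \int f_j/a_j\to0,\tag{5}$$
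and $\|f_j\|_2/a_j\to1$ if $F\in\mathcal P$.

**The error.** Let $N_j<n\le N_{j+1}$. Then $n$ divides every $Q_l$ with $l>j$, so $f_{j+1}$ has period $1/n$. Hence
$$R_nf=R_nA_j+f_{j+1}\,R_nV_j+R_n\big(V_j(f_j-f_{j+1})\big).$$
The function $f_j-f_{j+1}$ is bounded by 2 and vanishes wherever $v_j(Q_jx)=1$. Its $L^2$ norm is thus $O(j^{-1/2})$. Using the choice of $N_j$ and subtracting means, we get
$$\Big\|g_n-\beta_j\Big(f_{j+1}-\int f_{j+1}\Big)\Big\|_2=O(j^{-1/2}).$$
Take $b_n=\beta_ja_{j+1}$. By (4) the right side is $o(b_n)$, and (5) gives $g_n(U)/b_n\Rightarrow F$. If $F\in\mathcal P$, we also get $\sigma_n/b_n\to1$. □

**Corollary 2.** *There is a continuous $f$ with the following property. Fix $r\ge2$ and $t>0$, and let $\bar X$ and $S^2$ be the sample mean and variance of $r$ independent replicates of the estimator. Then the probability that $\bar X\pm tS/\sqrt r$ covers $\mu$ tends to 0 as $n\to\infty$.*

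*Proof.* Let $F$ be the point mass at 1. Then $(\bar X-\mu)/b_n\to1$ and $S/b_n\to0$ in probability. □

Both results extend to any dimension by letting the integrand depend on one coordinate only. They then hold simultaneously for all sequences of projection-regular lattice rules.

### 3.2. Entire integrands, with exceptional values of $n$

The difficulty in Theorem 1 comes from the integers that have only small prime factors, such as the powers of 2.

**Proposition 3.** *Let $F$ be any probability distribution and let $y(n)\to\infty$. There are an entire periodic $f$ and constants $b_n>0$ such that $g_n(U)/b_n\Rightarrow F$ as $n\to\infty$ through the integers with $P(n)>y(n)$. If $F\in\mathcal P$, we can take $b_n=\sigma_n$.*

*Proof.* Replace the $\varphi_j$ of (3) by close uniform approximations that are trigonometric polynomials with mean zero. Let their degrees be at most $D_j$, where $D_j$ is strictly increasing. Choose increasing integers $r_j$ such that $y(n)\ge D_j$ for $n\ge2^{r_j}$, and put $Q_j=(D_j!)^{r_j}$. Define $f(x)=\sum_jc_j\varphi_j(Q_jx)$. Here the $c_j>0$ decrease so fast that $f$ is entire and $\sum_{i>j}c_i\|\varphi_i\|_\infty=o(c_j)$.

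Given $n$, let $j$ be the least index with $n\mid D_j!\,Q_j$. Then $j\to\infty$ with $n$, and $R_n$ annihilates all terms before the $j$th. If $n\nmid Q_j$, then $n$ is divisible by the $(r_j+1)$th power of a prime, so $P(n)\le D_j\le y(n)$. For every other $n$, we have $g_n(x)=c_j\varphi_j(Q_jx)+o(c_j)$ uniformly in $x$. □

## 4. Lower bounds on the error

The bounds in this section concern rates that hold for all $n$. Proposition 3 shows that this restriction is needed.

### 4.1. Most limits allow no polynomial rate

**Proposition 4.** *We have $\alpha(F)=0$ for every asymmetric two-point law $F\in\mathcal P$, and for all $F$ outside a meagre subset of $\mathcal P$. No Hölder continuous integrand has such a limit.*

*Proof.* For $c<1$, let $\mathcal P_c$ be the set of $F\in\mathcal P$ with the following property: there are $X,X'$ with law $F$ and $t\in[0,c]$ such that $(X+X')/2$ is distributed as $tX$. By tightness, $\mathcal P_c$ is closed.

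Suppose that $f$ has limit $F$ and that $\sigma_n=O(n^{-\alpha})$ with $\alpha>0$. Then $\liminf\sigma_{2n}/\sigma_n\le2^{-\alpha}$. Divide the identity
$$g_{2n}(U)=\tfrac12\big[g_n(U)+g_n(U+1/(2n))\big]$$
by $\sigma_n$ and pass to a subsequence. This shows that $F\in\mathcal P_c$ with $c=2^{-\alpha}$.

Suppose that $F\in\mathcal P_c$ has exactly two atoms $x_1<0<x_2$. Then $tX$ takes neither of these values. Hence $(X+X')/2$ is the constant $(x_1+x_2)/2$. This constant must be 0, so $F$ is symmetric.

Next let $F$ have finitely many atoms $x_1,x_2,\dots$ that are, up to a common factor, algebraically independent over $\mathbb Q$. Such laws are dense in $\mathcal P$: perturb the atoms of a finitely supported law, adjust the weights to restore the mean, and rescale. If $F\in\mathcal P_c$, then $tx_1=(x_i+x_j)/2$ and $tx_2=(x_k+x_l)/2$ for some indices. The relation $x_2(x_i+x_j)=x_1(x_k+x_l)$ must be a polynomial identity. This forces $i=j=1$ and $t=1$, a contradiction. Thus each $\mathcal P_c$ is nowhere dense, and it suffices to take a sequence $c\uparrow1$. □

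### 4.2. Rates faster than Monte Carlo

The next result is obtained by selecting peaks of the Fourier coefficients, a device that goes back to Pólya.

**Theorem 5.** *Suppose that $\sigma_n=O(n^{-\alpha})$ with $\alpha>1/2$, and that $f$ is not a trigonometric polynomial. Then a subsequence of $G_n/\sigma_n$ converges in $L^2$ to a function*
$$\varphi(u)=\sqrt2\,\mathrm{Re}\sum_{k\ge1}c_ke(ku),\qquad\sum_{k\ge1}|c_k|^2=1,\qquad|c_k|\le k^{-\alpha}|c_1|.\tag{6}$$
*In particular, $|c_1|\ge\zeta(2\alpha)^{-1/2}$.*

*Proof.* Let $1/2<\alpha_1<\alpha_2<\cdots$ tend to $\alpha$. For each $i$, the sequence $n^{\alpha_i}|\hat f(n)|$ tends to 0 and has infinitely many nonzero terms. It therefore attains a positive maximum over $n\ge i$, say at $n_i$. Then
$$|\hat f(n_ik)|\le k^{-\alpha_i}|\hat f(n_i)|\qquad\text{for all }k\ge1.$$
Along a subsequence, $\hat f(n_ik)/|\hat f(n_i)|$ converges for each $k$. It converges in $\ell^2$ because it is dominated by $k^{-\alpha_1}$. The result follows from (2) after normalization. □

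**Corollary 6.** *Suppose that $f$ has limit $F$ and that $\sigma_n=O(n^{-\alpha})$ with $\alpha>1/2$.*

*(i) We have $W_2^2(F,\mathcal A)\le2-2\zeta(2\alpha)^{-1/2}$.*

*(ii) If $\alpha>1$, the support of $F$ is a compact interval.*

*(iii) The function $f$ obeys neither the mixing CLT nor the joint CLT.*

*Proof.* The function $\varphi$ in (6) has law $F$. Its inner product with $\sqrt2\,\mathrm{Re}(c_1e(u))/|c_1|$, which has law $\mathcal A$, is $|c_1|$. This gives (i). If $\alpha>1$, then $\varphi$ is continuous, which gives (ii).

A mixing CLT would imply $\mathbb E[e(-U)G_n(U)/\sigma_n]\to0$, since the second moments are bounded. This contradicts $c_1\ne0$.

A joint CLT would make the variables $R_d\varphi(U)$, $d\ge1$, jointly normal. The function $\prod_{p\le y}(I-R_p)\varphi$, where $p$ runs over primes, is a finite linear combination of them. As $y\to\infty$, it converges in $L^2$ to $\sqrt2\,\mathrm{Re}(c_1e(u))$. This limit would be normal, which is false. □

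### 4.3. Examples and exact exponents

**Example 1.** For $\theta>1/2$, let $C_\theta(u)=\sum_{k\ge1}k^{-\theta}\cos(2\pi ku)$, and let $F_\theta$ be its standardized law. For $f=C_\theta$, (2) gives $G_n=n^{-\theta}C_\theta$, so $f$ has limit $F_\theta$ at rate $n^{-\theta}$.

The formula $k^{-\theta}=\Gamma(\theta)^{-1}\int_0^\infty t^{\theta-1}e^{-kt}dt$ writes $C_\theta$ as a positive mixture of centered Poisson kernels. Hence $C_\theta(u)$ is an increasing function of $\cos(2\pi u)$. The monotone coupling is optimal for $W_2$, so
$$W_2^2(F_\theta,\mathcal A)=2-2\zeta(2\theta)^{-1/2}.\tag{7}$$
Thus Corollary 6(i) is sharp for every $\alpha$. The condition in Corollary 6(ii) is sharp too, because $C_1(u)=-\log(2\sin\pi u)$ is unbounded. □

**Example 2.** For odd $k$, let $a(k)=k^{-2}$ and $\theta=2$, or let $a(k)=(-1)^{(k-1)/2}/k$ and $\theta=1$. Put $\psi(u)=\sum_{k\text{ odd}}a(k)\cos(2\pi ku)$. In the first case $\psi$ is a triangle wave, whose law is uniform. In the second it is a square wave, with a symmetric two-point law. The error for $\psi$ vanishes when $n$ is even, so we use instead
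$$f(u)=\sum_{j\ge0}\sum_{k\text{ odd}}\lambda_j(2^jk)\,a(k)\cos(2\pi2^jku),\qquad\lambda_j(h)=2^{-j^2}(1+\log h)^{2^{-j}-1}.$$
Let $n=2^jl$ with $l$ odd. Since $a(lk)=a(l)a(k)$,
$$\frac{G_n(u)}{a(l)\lambda_j(n)}=\sum_{i\ge0}\sum_{k\text{ odd}}\frac{\lambda_{j+i}(2^ikn)}{\lambda_j(n)}\,a(k)\cos(2\pi2^iku).$$
For $i=0$ the ratio is at most 1, and it tends to 1 for each $k$. For $i\ge1$ it is at most $2^{-i^2}4^{-j}(1+\log n)^{-2^{-j-1}}$. The product of the last two factors tends to 0 as $n\to\infty$, uniformly in $j$. So the left side tends to $\psi$ in $L^2$. The law of $\psi$ is symmetric, so $f$ has its standardized version as limit, and $\sigma_n=O(n^{-\theta})$. □

**Theorem 7.** *The following laws, after standardization, have the stated exponents. The arcsine law is the only law with infinite exponent.*

| Law | Exponent |
|---|---|
| asymmetric two-point | $0$ |
| symmetric two-point | $1$ |
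| uniform, that is, $B_1(U)$ |  $2$ |
| $\pm B_m(U)$, $m\ge2$ | $m$ |
| $\pm C_\theta(U)$, $\theta>1/2$ | $\theta$ |
| arcsine | $\infty$ |

*Proof.* The first row is Proposition 4. The other finite values are attained in Examples 1 and 2 and by $f=\pm B_m$, for which $G_n=\pm n^{-m}B_m$. The choice $\hat f(h)=2^{-|h|}$ gives the arcsine limit at an exponential rate.

It remains to exclude larger exponents. Corollary 6(i) shows that $\alpha(F)=\infty$ implies $F=\mathcal A$. Together with (7), it also settles $C_\theta$. This includes $B_m$ for even $m$, which is a multiple of $C_m$. Corollary 6(ii) settles the symmetric two-point law.

If $\alpha>2$, the function $\varphi$ in (6) is $C^1$ on the circle. Its derivative vanishes at a maximum, so $\mathbb P[\varphi(U)\ge\max\varphi-t]/t\to\infty$ as $t\to0$. Hence its law is not uniform.

Finally let $m\ge3$ be odd. Suppose that $\alpha>m$ and that a multiple of $\varphi$ has the law of $B_m(U)$, with distribution function $H$. By (6), $\varphi$ is $C^{m-1}$.

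On the circle, the periodic extension of $B_m$ is $C^1$. It vanishes only at $0$ and $1/2$, with nonzero derivative at both points (Abramowitz and Stegun, 1970, Chapter 23). Thus $H$ is Lipschitz near 0. As in the preceding paragraph, $\varphi'$ then cannot vanish at a zero of $\varphi$. So $\varphi$ has finitely many zeros, and the inverse function theorem shows that $H$ is $C^{m-1}$ near 0.

On the other hand, near 0 the function $H$ is a constant plus a signed sum of the two local inverses of the periodic extension of $B_m$. The inverse at $1/2$ is smooth. The inverse at $0$ is not $C^{m-1}$, because $B_m^{(m-1)}=m!\,B_1$ jumps there. This is a contradiction. □

### 4.4. Smooth integrands

**Corollary 8.** *Suppose that $f$, periodic or not, has limit $F$.*

*(i) If $f'$ is Hölder continuous on $[0,1]$, the support of $F$ is a compact interval. In particular, $f$ does not obey the CLT.*

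*(ii) If $f'$ is absolutely continuous on $[0,1]$, then*
$$W_2(F,\mathcal A)\le\big(2-2\sqrt{90}/\pi^2\big)^{1/2}<0.279,$$
*and the first inequality is an equality for $f=B_2$.*

*(iii) If $f\in C^\infty[0,1]$, then $F$ is the arcsine law or the standardized law of $\pm B_m(U)$ for some $m\ge1$. All these limits occur.*

*Proof.* Write $f=cB_1+f_0$ with $f_0(0)=f_0(1)$. Integration by parts gives $\hat f_0(n)=O(n^{-\alpha})$, with some $\alpha>1$ in (i) and with $\alpha=2$ in (ii). If $c=0$, apply Corollary 6, using $\zeta(4)=\pi^4/90$. If $c\ne0$, then $nG_n\to cB_1$ in $L^2$, so $F$ is uniform. The uniform law satisfies the bound in (ii) by Example 2 and Corollary 6(i). The equality case is (7).

For (iii), if some derivative of $f$, of order zero or more, differs at $0$ and $1$, use the result of L'Ecuyer, Munger and Tuffin recalled in Section 1. Otherwise $\hat f(n)=O(n^{-\alpha})$ for every $\alpha$, and $F=\mathcal A$ by Theorem 7. The integrands $\pm B_m$ and the one with $\hat f(h)=2^{-|h|}$ give all the listed limits. □

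## 5. The normal limit

### 5.1. A sharp threshold

**Theorem 9.** *Let $\epsilon_n\to0$ be any positive sequence. There is a periodic $f$, Hölder continuous with exponent $1/2$, that obeys both the mixing CLT and the joint CLT and satisfies*
$$\sigma_n=O\big(n^{-1/2-\epsilon_n}\exp(-P(n))\big).$$
*The limiting covariance of $g_{dn}(U)/\sigma_n$ and $g_{d'n}(U)/\sigma_n$ is $1/\mathrm{lcm}(d,d')$.*

*Conversely, neither form of the CLT can hold if $\sigma_n=O(n^{-1/2-\epsilon})$ for a fixed $\epsilon>0$. In particular, neither can hold if $f$ is Hölder continuous with an exponent larger than $1/2$.*

For this integrand the error is exponentially small when $n$ is prime. The theorem and Corollary 6(ii) show that the exponent of the normal law lies in $[1/2,1]$.

The proof uses multiplicative phases, so that all the functions $G_n$ are close to members of a single family. For $\delta>0$, put
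$$\gamma_k(\delta)=\zeta(1+2\delta)^{-1/2}k^{-1/2-\delta},\qquad\text{so that }\sum_{k\ge1}\gamma_k(\delta)^2=1 .$$

**Lemma 10.** *There is a completely multiplicative function $\chi$ with $|\chi|=1$ that has the following property. Let $\nu\in\mathbb Z$, let $(\xi_k)$ be a periodic complex sequence, and let $\kappa$ be the mean of $|\xi_k|^2$ over a period. Then*
$$\lim_{\delta\to0}\int_0^1e(\nu u)\exp\Big(i\,\mathrm{Re}\sum_{k\ge1}\xi_k\chi(k)\gamma_k(\delta)e(ku)\Big)du=\mathbb I[\nu=0]\exp(-\kappa/4).\tag{8}$$
*The convergence is uniform over bounded sets of sequences with a given period.*

### 5.2. Proof of Theorem 9

The converse is Corollary 6(iii). For the construction we need two weights.

**The weights.** Let $\omega(n)=\min\{\exp(-P(n)),\,1/(1+\log n)\}$. Then $\omega(nk)\le\omega(n)$ for all $k$. If $k\le\log\log n$, then $\exp(-P(k))\ge1/\log n$, and hence
$$\frac{\omega(nk)}{\omega(n)}\ge\frac{1+\log n}{1+\log nk}=1-o(1)\tag{9}$$
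uniformly in these $k$. For each $\epsilon>0$,
$$\sum_nn^{-\epsilon}\omega(n)\le\sum_{y\ge1}\exp(-y)\prod_{p\le y}(1-p^{-\epsilon})^{-1}<\infty,$$
because there are $o(y)$ primes up to $y$. So there is a positive sequence $\epsilon'_n\to0$ with $\sum_nn^{-\epsilon_n'}\omega(n)<\infty$.

Choose a positive function $\delta(t)$ on $[0,\infty)$ such that $1/\delta(t)$ is concave, increasing and unbounded, and such that for all large $n$,
$$\delta(\log n)\ge\max\{2\epsilon_n,\ \epsilon_n',\ (\log\log\log n)^{-1/2}\}.\tag{10}$$
For instance, $1/\delta$ can be piecewise linear with rapidly receding nodes. Put
$$L(h)=\exp\Big(-\int_0^{\log h}\delta(t)\,dt\Big)\le h^{-\delta(\log h)},\qquad w(h)=L(h)\,\omega(h),$$
and define
$$f(u)=\mathrm{Re}\sum_{h\ge1}\chi(h)\,h^{-1/2}w(h)\,e(hu).$$
By (10), $\sum_hw(h)<\infty$. Hence $f$ is Hölder continuous with exponent $1/2$.

**Reduction to Lemma 10.** By (2) and multiplicativity,
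$$G_n(u)=\frac{w(n)}{\sqrt n}\,\mathrm{Re}\sum_{k\ge1}\chi(n)\chi(k)\,\frac{w(nk)}{w(n)\sqrt k}\,e(ku).\tag{11}$$
Write $\delta=\delta(\log n)$. We claim that
$$\sum_{k\ge1}\frac1k\Big(\frac{w(nk)}{w(n)}-k^{-\delta}\Big)^2=o(1/\delta).\tag{12}$$

Let $\eta>0$ be the right derivative of $1/\delta(t)$ at $t=\log n$. By concavity and (10), $\eta\to0$. For $y\ge0$ we have $\delta/(1+\eta\delta y)\le\delta(\log n+y)\le\delta$. So $\lambda(k)=L(nk)/L(n)$ satisfies
$$k^{-\delta}\le\lambda(k)\le(1+\eta\delta\log k)^{-1/\eta}.$$
Comparison with integrals gives
$$\sum_k\frac{(\lambda(k)-k^{-\delta})^2}{k}\le\sum_k\frac{\lambda(k)^2-k^{-2\delta}}{k}\le1+\frac1{(2-\eta)\delta}-\frac1{2\delta}=o(1/\delta).$$
Moreover,
$$\Big|\frac{w(nk)}{w(n)}-k^{-\delta}\Big|\le|\lambda(k)-k^{-\delta}|+\Big(1-\frac{\omega(nk)}{\omega(n)}\Big)k^{-\delta}.$$
For $k\le\log\log n$, the last term contributes $o(1/\delta)$ to (12), by (9). For larger $k$ it contributes $O((\log\log n)^{-2\delta}/\delta)$, which is $o(1/\delta)$ by (10). This proves (12).

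Since $\zeta(1+2\delta)\sim1/(2\delta)$, (11) and (12) give $\sigma_n^2\sim w(n)^2/(4n\delta)$. The stated bound on $\sigma_n$ now follows from (10).

Fix real numbers $t_1,\dots,t_K$, and recall that $g_{dn}(u/n)$ is the subseries of (11) with $d\mid k$. By (12), we have in $L^2$
$$\frac1{\sigma_n}\sum_{d\le K}t_d\,g_{dn}(u/n)=\mathrm{Re}\sum_k\xi_k\chi(k)\gamma_k(\delta)e(ku)+o(1),\qquad\xi_k=\sqrt2\,\chi(n)\sum_{d\le K,\ d\mid k}t_d .$$
These sequences $(\xi_k)$ are uniformly bounded and have period $K!$. Their mean square is
$$\kappa=2\sum_{d,d'\le K}\frac{t_dt_{d'}}{\mathrm{lcm}(d,d')}.$$
Lemma 10 shows that the vector $(g_{dn}(U/n)/\sigma_n)_{d\le K}$ is asymptotically normal with the stated covariance, and asymptotically independent of $U$. Every $g_{dn}$ has period $1/n$, so replacing $U/n$ by $U$ does not change the law of this vector. Both forms of the CLT follow. □

## Appendix A: Proof of Lemma 10

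Salem and Zygmund (1954) proved a CLT for trigonometric polynomials with independent random signs. Benatar, Nishry and Rodgers (2022) treated random multiplicative coefficients with equal weights. Our weights are spread over many dyadic scales, so a Lindeberg argument with fourth moments suffices.

Let the values $\chi(p)$ at primes be independent and uniform on the unit circle, and let $\mathbb E$ denote expectation over $\chi$. Then $\mathbb E[\chi(a)\overline{\chi(b)}]=\mathbb I[a=b]$. Fix $\nu$ and $(\xi_k)$, on which the implied constants may depend. Write $I(\delta)$ for the integral in (8). We first prove that, for small $\delta$,
$$\mathbb E\,\Big|I(\delta)-\mathbb I[\nu=0]\exp\Big(-\tfrac14\sum_k|\xi_k|^2\gamma_k^2\Big)\Big|=O(\delta^{1/8}).\tag{13}$$

**Blocks.** Let $\ell=\lceil\delta^{-1/2}\rceil$ and $q=\lceil\delta^{-1/4}\rceil$. For $r\ge1$, put $M_r=2^{(r-1)\ell+q}$ and
$$K_r=\{k:2^qM_r\le k<2^{r\ell}\},\qquad A_r(u)=\sum_{k\in K_r}\xi_k\chi(k)\gamma_ke(ku).$$
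Let $X_r=\mathrm{Re}\,A_r$ and $s_r^2=\sum_{k\in K_r}\gamma_k^2$. Since $\gamma_k^2\le2\delta k^{-1-2\delta}$, we have $s_r^2\le2\delta\ell\,2^{-2\delta(r-1)\ell}$. Together with $\sum_rs_r^2\le1$, this gives
$$\sum_rs_r=O(\delta^{-1/4}),\qquad\sum_rs_r^3=O(\delta^{1/4}).\tag{14}$$
In the same way, the sum of $\gamma_k^2$ over the $k$ outside all blocks is $O(q/\ell)=O(\delta^{1/4})$. Omitting these $k$ changes each term in (13) by $O(\delta^{1/8})$.

**Fourth moments.** For $d\ne0$, the $d$th Fourier coefficient of $|A_r|^2$ is a linear combination of the variables $\chi(k+d)\overline{\chi(k)}$. These variables are orthonormal, because the ratios $(k+d)/k$ are distinct. The mean square of the coefficient is therefore
$$O\Big(\sum_{k,\,k+d\in K_r}\gamma_k^2\gamma_{k+d}^2\Big).$$
Summing over $d\ne0$ and adding the constant term gives
$$\mathbb E\|A_r\|_4^4=O(s_r^4).\tag{15}$$

Now let
$$Z_r=X_r^2-\tfrac12\|A_r\|_2^2=\tfrac12\big(|A_r|^2-\|A_r\|_2^2+\mathrm{Re}\,A_r^2\big).$$
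Let $Z_r^{\rm low}$ be its part with frequencies $|d|\le M_r$. The term $A_r^2$ does not contribute to it, so
$$\mathbb E\|Z_r^{\rm low}\|_2^2=O\Big(M_r\,s_r^2\max_{k\in K_r}\gamma_k^2\Big)=O(2^{-q}s_r^2).\tag{16}$$

**Adding one block at a time.** Put $\Psi_r(u)=e(\nu u)\exp(i(X_1+\dots+X_r))$. Then $|\Psi_{r-1}|=1$ and $\|\Psi_{r-1}'\|_2=O(2^{(r-1)\ell})$. So the part of $\Psi_{r-1}$ with frequencies $|d|>M_r$ has $L^2$ norm $O(2^{-q})$. Since $X_r$ has only such frequencies,
$$\int\Psi_{r-1}X_r=O(2^{-q}s_r).$$
Splitting $Z_r$ at frequency $M_r$, and using (15) and (16), we also get
$$\mathbb E\Big|\int\Psi_{r-1}Z_r\Big|=O(2^{-q/2}s_r),\qquad\mathbb E\int|X_r|^3=O(s_r^3).$$
Taylor's formula for $\exp(iX_r)$ now yields
$$\mathbb E\Big|\int\Psi_r-\exp\big(-\tfrac14\|A_r\|_2^2\big)\int\Psi_{r-1}\Big|=O(2^{-q/2}s_r+s_r^3).$$
The norms $\|A_r\|_2$ are not random, and $\int\Psi_0=\mathbb I[\nu=0]$. Iterating over $r$ and applying (14) proves (13).

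**Choice of $\chi$.** The bounds (13) are summable along $\delta_j=j^{-9}$. By periodicity, $\sum_k|\xi_k|^2\gamma_k^2\to\kappa$ as $\delta\to0$. So for almost every $\chi$, (8) holds along $(\delta_j)$ for all $\nu$ and all periodic sequences with rational real and imaginary parts. Fix such a $\chi$.

The integral $I(\delta)$ is Lipschitz in the coefficient sequence $(\xi_k\gamma_k)$ for the $\ell^2$ norm. This extends (8) along $(\delta_j)$ to all periodic sequences, uniformly over bounded sets with a given period. Finally,
$$\sum_k\gamma_k(\delta)\gamma_k(\delta')=\frac{\zeta(1+\delta+\delta')}{\sqrt{\zeta(1+2\delta)\,\zeta(1+2\delta')}}\to1$$
when $\delta\to0$ and $\delta'/\delta\to1$. Since $\delta_{j+1}/\delta_j\to1$, the same Lipschitz bound gives (8) as $\delta\to0$ without restriction. □
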